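# A Short Convergence Proof for the Frank-Wolfe Algorithm and Its Variants on Smooth Non-convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafond, Wai and Moulines analyzed the Frank-Wolfe (FW) algorithm with step size $t^{-\alpha}$ on a compact convex set, allowing a smooth non-convex objective that varies in time and an inexact linear optimization step. Their theorem gives a rate for the best FW gap in an epoch, a small-gap-or-descent alternative, and the stationarity of limit points. We give a short, self-contained proof of all three statements, with no loss in the constants. The last statement concerns a fixed objective, $\alpha\in(1/2,1]$, and linear optimization errors of order $t^{-\eta}$ with $\alpha+\eta>1$. It was originally derived from an abstract convergence theorem, assuming that the objective takes finitely many values at stationary points. Here it follows from a single estimate of path length, and the finiteness assumption is not needed.

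## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^d$ be non-empty, compact and convex, and let $F:\mathbb R^d\to\mathbb R$ be continuously differentiable but not necessarily convex. We are interested in the problem

$$\min_{\theta}\ F(\theta)\quad\text{s.t.}\quad\theta\in\mathcal C.\tag{1}$$

The FW algorithm [2, 3] approaches (1) by solving one linear optimization (LO) problem over $\mathcal C$ per iteration.

For smooth non-convex objectives, [4] obtained an $O(1/\sqrt T)$ bound on the best FW gap using adaptive step sizes. Lafond, Wai and Moulines [1] treated prescribed step sizes, in a framework that covers online and decentralized variants; see also [5]. The long part of their proof concerns the limit points. It quotes a convergence theorem of Nurminskii type [6] and verifies its three conditions by following subsequences as they leave small balls. This requires $F$ to take finitely many values at stationary points.

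A shorter route is available when $\nabla F$ is Lipschitz. One shows that the FW gap is Lipschitz and invokes a lemma on non-negative series; see [7], [8, Lemma A.5], or the general theorem in [9]. The proofs in [8, 9] argue by contradiction, using two interlaced sequences of crossing times. However, smoothness in [1] is only a one-sided quadratic bound, under which the gap need not be Lipschitz.

**Contributions.** We prove the three parts of [1, Theorem 1] from one descent inequality, without auxiliary lemmas or quoted theorems. The simplification lies mainly in the third part, which assumes a fixed objective, $\alpha>1/2$ and $\alpha+\eta>1$. There the steps taken while the gap exceeds $\epsilon$ have finite total length, so a late iterate is close to a point whose gap is at most $\epsilon$. The argument needs no crossing sequences, no Lipschitz estimate and no hypothesis on the stationary values.

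The descent inequality and the summation over an epoch are those of [1]; we only shorten the estimates. Stopping at the first small value of a stationarity measure is a classical device [10, Proposition 1.2.4], [11, Theorem 6.4.6]. We use it to bound the distance to a closed set directly, in the spirit of the direct proof of Barbălat's lemma in [12].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\rho$ for the diameter of $\mathcal C$. Intervals of iteration indices contain only integers. As in [1], a function $f$ is called $L$-smooth, with $L\ge0$, when

$$f(\theta)\le f(\theta')+\langle\nabla f(\theta'),\theta-\theta'\rangle+\tfrac L2\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'.$$

**Preliminaries.** The FW gap of (1) at $\theta\in\mathcal C$ is

$$g(\theta):=\max_{a\in\mathcal C}\ \langle\nabla F(\theta),\theta-a\rangle\ \ge\ 0.\tag{2}$$

It is continuous, since $\nabla F$ is continuous and $\mathcal C$ is compact. Its zero set $\mathcal C^\star$ is the set of stationary points of (1).

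## 2 Main Results

Let $F_1,F_2,\dots$ be continuously differentiable objectives. Starting from $\theta_1\in\mathcal C$, the generalized FW algorithm picks $\hat a_t\in\mathcal C$ and sets

$$\theta_{t+1}=\theta_t+\gamma_t(\hat a_t-\theta_t),\qquad\gamma_t=t^{-\alpha},\quad\alpha\in(0,1].\tag{3}$$

The iterates stay in $\mathcal C$, and $\|\theta_{t+1}-\theta_t\|\le\rho\gamma_t$. The gap at iteration $t$ is

$$g_t:=\max_{a\in\mathcal C}\ \langle\nabla F_t(\theta_t),\theta_t-a\rangle\ \ge\ 0.\tag{4}$$

Two assumptions, with constants $C_b,C_g,\beta,\eta\ge0$, control the drift of the objective and the error of the LO step.

**H1.** For all $t\ge1$ and $\theta\in\mathcal C$, $\ |F_{t+1}(\theta)-F_t(\theta)|\le C_b\,t^{-\beta}$.

**H2.** For all $t\ge1$, $\ \langle\nabla F_t(\theta_t),\hat a_t\rangle\le\min_{a\in\mathcal C}\langle\nabla F_t(\theta_t),a\rangle+C_g\,t^{-\eta}$.

We abbreviate

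$$e_t:=C_g\,t^{-\eta}+\tfrac{L\rho^2}{2}\,t^{-\alpha},\qquad K:=C_b+C_g+\tfrac{L\rho^2}{2},\qquad\delta:=\min\{2\alpha,\ \alpha+\eta,\ \beta\}.$$

**Theorem 1.** *Consider (3) under H1 and H2, where every $F_t$ is $L$-smooth and $|F_t|\le B$ on $\mathcal C$.*

*(i) Let $\mu:=\min\{1,\delta\}$ and $c_\mu:=\int_{1/2}^1x^{-\mu}\,dx\le\log2$. For every $T\ge2$,*

$$\min_{t\in[T/2+1,\,T]}g_t\ \le\ \frac{T}{\lfloor T/2\rfloor}\,\big(2B+c_\mu K\big)\ T^{-\min\{1-\alpha,\ \alpha,\ \eta,\ \beta-\alpha\}}.\tag{5}$$

*(ii) For every $T\ge2$, at least one of the following holds:*

$$\begin{aligned}&\text{(a)}\quad g_t\le e_t&&\text{for some }t\in[T/2+1,T];\\&\text{(b)}\quad F_t(\theta_{t+1})<F_t(\theta_t)&&\text{for all }t\in[T/2+1,T].\end{aligned}\tag{6}$$

*(iii) Suppose also that $F_t=F$ for all $t$, that $\alpha>1/2$, and that $\alpha+\eta>1$. Then $\{\theta_t\}_{t\ge1}$ has limit points, and all of them belong to $\mathcal C^\star$.*

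The proof is in Section 3. For $\alpha=1/2$, $\eta\ge1/2$ and $\beta\ge1$, the bound (5) is $O(1/\sqrt T)$.

Theorem 1 contains [1, Theorem 1]. The copy of [1] available to us omits H1, H2 and most of that theorem's statement. We have therefore read them from Sections 2.1 and 3 and the appendix of [1], and compared them with the parallel result [5, Theorem 2]. The correspondence is as follows.

- The exponent in (5) is the one derived in [1, Section 3]. For $\alpha\ge1/2$, the entry $\alpha$ in the minimum is redundant.
- The explicit bound in the appendix of [1], for $T\ge6$ and $\alpha<1$, contains the same factor $2B+c_\mu K$. Its prefactor is $(1-(2/3)^{1-\alpha})^{-1}$, and [5] multiplies this prefactor by $1-\alpha$. Both versions are at least $1/\log(3/2)>7/3$, because $1-e^{-x}\le x$. Our prefactor is $2$ for even $T$, and at most $7/3$ for every $T\ge6$.
- Part (ii) is the alternative in [1]. Part (iii) is the limit point statement in [1], without the assumption that $F(\mathcal C^\star)$ is finite.

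We recall how the two variants considered in [1] fit the assumptions.

### 2.1 Online FW algorithm

Let $F_t=t^{-1}\sum_{s=1}^tf_s$, where each loss $f_s$ is continuously differentiable, $L$-smooth, and bounded in absolute value by $B$ on $\mathcal C$. Since $F_{t+1}-F_t=(f_{t+1}-F_t)/(t+1)$, H1 holds with $C_b=2B$ and $\beta=1$. An exact LO step satisfies H2 with $C_g=0$ and $\eta=1$. Parts (i) and (ii) therefore apply.

### 2.2 Decentralized FW algorithm

Here the objective $F$ is fixed and $L$-smooth. Agent $i\in\{1,\dots,N\}$ holds a gradient estimate $h_t^i$ and computes a minimizer $a_t^i$ of $\langle h_t^i,\cdot\rangle$ over $\mathcal C$. The network average $\theta_t$ follows (3) with $\hat a_t=N^{-1}\sum_ia_t^i$.

Suppose that $\|h_t^i-\nabla F(\theta_t)\|\le Dt^{-\alpha}$; such a bound is provided in [5, Section 3] for local objectives with Lipschitz gradients. Then, for every $a\in\mathcal C$,

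$$\langle\nabla F(\theta_t),a_t^i-a\rangle\le\langle\nabla F(\theta_t)-h_t^i,\ a_t^i-a\rangle\le\rho Dt^{-\alpha}.$$

Averaging over $i$ gives H2 with $\eta=\alpha$. Parts (i) and (ii) apply, and so does part (iii) when $\alpha>1/2$.

## 3 Proof of Theorem 1

H2 says that $\langle\nabla F_t(\theta_t),\hat a_t-\theta_t\rangle\le-g_t+C_gt^{-\eta}$. By $L$-smoothness and $\|\hat a_t-\theta_t\|\le\rho$,

$$F_t(\theta_{t+1})\le F_t(\theta_t)-\gamma_t(g_t-e_t).\tag{7}$$

**Part (ii).** If (a) fails, then $g_t>e_t$ throughout the epoch, and (7) gives (b).

For the other two parts, (7) and H1 give $\gamma_tg_t\le F_t(\theta_t)-F_{t+1}(\theta_{t+1})+Kt^{-\delta}$. Summing over any finite interval $I$ of indices yields

$$\sum_{t\in I}\gamma_tg_t\ \le\ 2B+K\sum_{t\in I}t^{-\delta}.\tag{8}$$

**Part (i).** Take $I=[T/2+1,T]$. This interval has $\lfloor T/2\rfloor$ elements, each with $\gamma_t\ge T^{-\alpha}$. Since $t^{-\delta}\le\int_{t-1}^tx^{-\mu}dx$ on $I$, inequality (8) gives

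$$\lfloor T/2\rfloor\,T^{-\alpha}\min_{t\in I}g_t\ \le\ 2B+K\int_{T/2}^Tx^{-\mu}dx\ \le\ (2B+c_\mu K)\,T^{1-\mu}.$$

This is (5), because $\mu-\alpha=\min\{1-\alpha,\alpha,\eta,\beta-\alpha\}$.

**Part (iii).** Limit points exist because $\mathcal C$ is compact. As the objective is fixed, we may take $C_b=0$ and $\beta=2$. Then $\delta>1$, so (8) gives $\sum_s\gamma_sg_s<\infty$, whereas $\sum_s\gamma_s=\infty$.

Fix $\epsilon>0$. By these two facts, for each $t$ there is a first index $\tau=\tau(t)\ge t$ with $g_\tau\le\epsilon$. Since $g_s>\epsilon$ for $t\le s<\tau$,

$$\|\theta_\tau-\theta_t\|\ \le\ \rho\sum_{t\le s<\tau}\gamma_s\ \le\ \frac\rho\epsilon\sum_{s\ge t}\gamma_sg_s\ \xrightarrow[t\to\infty]{}\ 0.\tag{9}$$

Thus every limit point of $\{\theta_t\}$ lies in the closed set $\{\theta\in\mathcal C:g(\theta)\le\epsilon\}$. As $\epsilon$ is arbitrary, it lies in $\mathcal C^\star$. ∎

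## 4 Discussion

Under the hypotheses of part (iii), two further conclusions are immediate. First, $g_t\to0$ along the whole sequence, since $g$ is continuous on the compact set $\mathcal C$ and vanishes at every limit point. Second, $F(\theta_t)$ converges, since $F(\theta_t)+K\sum_{s\ge t}s^{-\delta}$ is bounded and, by (7), non-increasing. The iterates themselves may fail to converge, even for convex problems [13].

The only property of $g$ used after (9) is that its sublevel sets are closed. This is why one-sided smoothness causes no extra work. For example, $F(\theta)=-|\theta|^{3/2}$ on $\mathcal C=[-1,1]$ is continuously differentiable and concave, hence $0$-smooth. Its gap $g(\theta)=\frac32|\theta|^{1/2}(1-|\theta|)$ is not Lipschitz. Theorem 1 covers this objective, while the Lipschitz route through [8, 9] would first have to be reworked with a modulus of continuity.

**Conclusions.** All three parts of the theorem of [1] follow from the descent inequality (7), and the limit point analysis reduces to the estimate (9). The finiteness of $F(\mathcal C^\star)$ is superfluous when $\alpha>1/2$ and $\alpha+\eta>1$. Appendix A, which is not used in the proof of Theorem 1, shows that finiteness can instead replace these two inequalities, provided $\eta>0$. This covers the step size $\gamma_t=1/\sqrt t$.

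## References

[1] J. Lafond, H.-T. Wai and E. Moulines, "Non-convex optimization with Frank-Wolfe algorithm and its variants," workshop paper, 2016.

[2] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, pp. 95–110, 1956.

[3] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[4] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[5] H.-T. Wai, J. Lafond, A. Scaglione and E. Moulines, "Decentralized Frank-Wolfe algorithm for convex and non-convex problems," *IEEE Transactions on Automatic Control*, vol. 62, 2017; arXiv:1612.01216.

[6] E. A. Nurminskii, "Convergence conditions for nonlinear programming algorithms," *Cybernetics*, vol. 8, 1972.

[7] Ya. I. Alber, A. N. Iusem and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, pp. 23–35, 1998.

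[8] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," in *NIPS*, 2013; arXiv:1306.4650.

[9] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," arXiv:2206.03907, 2022.

[10] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[11] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.

[12] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," arXiv:1411.1611.

[13] J. Bolte, C. W. Combettes and E. Pauwels, "The iterates of the Frank-Wolfe algorithm may not converge," arXiv:2202.08711, 2022.

[14] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

## A Limit Points without Summable Errors

The condition on stationary values below, and the idea that a non-stationary level eventually cannot be crossed upwards, are standard in stochastic approximation; see [14].

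**Proposition 2.** *Consider (3) with any $\alpha\in(0,1]$ and a fixed, continuously differentiable, $L$-smooth objective $F_t=F$. Assume H2 with $\eta>0$, and assume that $F(\mathcal C^\star)$ has empty interior in $\mathbb R$. Then $F(\theta_t)$ converges, and every limit point of $\{\theta_t\}_{t\ge1}$ belongs to $\mathcal C^\star$.*

*Proof.* Put $v_t:=F(\theta_t)$. This sequence is bounded. We have $e_t\to0$, and $v_{t+1}-v_t\to0$ by uniform continuity of $F$ on $\mathcal C$.

Suppose that $v_t$ does not converge, and choose $c\notin F(\mathcal C^\star)$ with $\liminf v_t<c<\limsup v_t$. By compactness, there is $\kappa>0$ such that $g(\theta)\ge\kappa$ whenever $\theta\in\mathcal C$ and $|F(\theta)-c|\le\kappa$. For all large $t$, we have $e_t\le\kappa$ and $|v_{t+1}-v_t|\le\kappa$. For such $t$, the inequality $v_t\le c$ implies $v_{t+1}\le c$. Indeed, this is clear if $v_t\le c-\kappa$, and otherwise $g_t\ge\kappa\ge e_t$, so (7) applies. As $v_t<c$ infinitely often, we get $\limsup v_t\le c$, a contradiction. Hence $v_t$ converges.

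Now fix $\epsilon>0$, and let $t$ be so large that $e_s\le\epsilon/2$ for all $s\ge t$. Whenever $s\ge t$ and $g_s>\epsilon$, (7) gives $\epsilon\gamma_s/2\le v_s-v_{s+1}$. Since $\{v_s\}$ is bounded and $\sum_s\gamma_s=\infty$, there is a first $\tau\ge t$ with $g_\tau\le\epsilon$, and

$$\|\theta_\tau-\theta_t\|\ \le\ \rho\sum_{t\le s<\tau}\gamma_s\ \le\ \frac{2\rho}{\epsilon}\,(v_t-v_\tau)\ \xrightarrow[t\to\infty]{}\ 0.$$

As after (9), every limit point has gap at most $\epsilon$ for every $\epsilon>0$, and so belongs to $\mathcal C^\star$. ∎
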